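# An Extrapolated Residual Method with Optimal Complexity for Nonlinear Equations on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oviedo and Lara proved that their spectral residual method for a tangent vector field $F$ either makes the residual arbitrarily small or stops at a breakdown point, where $|\langle JF[F],F\rangle|<\delta\|F\|^2$. In this paper we determine the cost of reaching this alternative. Let $L$ be a smoothness scale of the problem and let $\kappa=L/\delta$. For fields with a Lipschitz Jacobian, a deterministic derivative-free method finds a breakdown point or a point with $\|F\|\le\epsilon$ after
$$O\big(\kappa^{6/5}+\kappa\log(\|F(X_0)\|/\epsilon)\big)$$
evaluations of $F$. No monotonicity is assumed, and the dimension does not enter the bound. Every method that moves only along $\pm F$ needs order $\kappa^2\log(\|F(X_0)\|/\epsilon)$ steps in the worst case. With $p\ge2$ bounded derivatives, the exponent $6/5$ becomes $1+1/(2p+1)$. For every $p$ the bound is optimal up to a constant, even among randomized methods that also use Jacobian–vector products, and even on fields without breakdown points.

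## 1 Introduction

Let $\mathcal M$ be a Riemannian manifold and let $F$ be a tangent vector field on it. We study the equation
$$F(X)=0_X. \tag{1}$$
Linear and nonlinear eigenvalue problems, joint diagonalization and equilibrium problems on manifolds can all be written in this form [1, 4, 18, 20]. The usual merit function for (1), and its derivative along the field, are
$$\mathcal F(X)=\tfrac12\|F(X)\|^2,\qquad \sigma(X)=\mathrm D\mathcal F(X)[F(X)]=\langle JF(X)[F(X)],F(X)\rangle .$$
Given $\delta>0$, we call $X$ a *breakdown point* if
$$|\sigma(X)|<\delta\|F(X)\|^2. \tag{2}$$

Newton's method for (1) is classical [1, 2]. Residual methods avoid its linear systems by searching along $\pm F$. In $\mathbb R^n$ the main examples are SANE [16] and DF-SANE [15]. On manifolds, Yao, Zhao, Bai and Jin [20] gave a derivative-free conjugate gradient method for which either $\liminf\|F(X_k)\|=0$ or $\sigma$ vanishes at all accumulation points. Oviedo and Lara [18] introduced RSANE, a Riemannian version of SANE. Their main theorem says that RSANE either stops at a point satisfying (2) or produces a sequence with $\liminf\|F(X_k)\|=0$. Neither theorem bounds the work required.

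The closest quantitative result that we know is due to Grapiglia and Chorobura [9]. For Euclidean systems with a Lipschitz Jacobian, they showed that methods of DF-SANE type reach approximate stationarity of this kind, with tolerance $\epsilon$, in $O(\epsilon^{-2}|\log\epsilon|)$ evaluations. One may also minimize $\mathcal F$ by finite differences, at a cost of $O(\epsilon^{-2}\dim\mathcal M)$ evaluations [19]. Further rates are available for monotone fields [4, 12, 13]. In particular, extragradient methods depend linearly on the condition number of a strongly monotone problem. Strong monotonicity, however, constrains $\langle JF[v],v\rangle$ for every $v$, whereas (2) involves only $v=F$.

Here we give the alternative of [18] its optimal quantitative form. Put $\rho_0=\|F(X_0)\|$ and $\kappa=L/\delta$, where $L$ controls $p\ge2$ derivatives of the field (Assumption 1). We prove that the dimension-free evaluation complexity of finding a breakdown point or a point with $\|F\|\le\epsilon$ is
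$$\Theta\Big(\kappa^{1+\frac1{2p+1}}+\kappa\log\frac{\rho_0}{\epsilon}\Big). \tag{3}$$
For a Lipschitz Jacobian ($p=2$), this lowers the exponent from $2$ to $6/5$. To our knowledge, the first term in (3) is new as an upper bound and as a lower bound, even in $\mathbb R^n$. The method of [18] cannot achieve (3) with any choice of step sizes (Section 5.1).

The idea is as follows. In the absence of breakdown, the merit function decreases along the flow of $F$ or of $-F$. An integrator of order $p$ reproduces this decrease if its step $h$ satisfies $h^p\lesssim1/\kappa$. We use much longer steps, with $h^{2p+1}\approx1/\kappa$. If such a step fails while its two halves succeed, we obtain two very close points with noticeably different merit values. The line through them is a steep descent direction, and extrapolating along it gains as much as a successful step would have.

Several ingredients come from earlier work. Step doubling is a standard error estimator [10]. Integration in retraction coordinates appears in [7], smoothness conditions on pullbacks in [3], and high-order integration as an optimization method in [21]. Turning a failed progress test into a descent direction is in the spirit of [5]. Once the residual is small we use the extragradient step [14]. The lower bounds hide directions by a rotation, as in [6, 8, 17], and use bump functions as in the complexity theory of initial value problems [11].

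Section 2 fixes the geometric setting. Section 3 presents the method, and Section 4 proves the upper bound. Section 5 constructs the worst-case examples, and Section 6 concludes.

## 2 Preliminaries on Riemannian Geometry

We follow the terminology of [1]. The Jacobian of $F$ is $JF(X)[v]=\nabla_vF$. Throughout, $p\ge2$ is a fixed integer, and $F$ has $p-1$ derivatives, the last of them locally Lipschitz. A bound on a derivative of order $p$ is to be read as a Lipschitz bound on the derivative of order $p-1$. The letters $c,C$ denote positive constants that depend only on $p$.

**Definition 1 ([1]).** A *retraction* is a smooth map $R:T\mathcal M\to\mathcal M$ whose restrictions $R_X$ to the tangent spaces satisfy $R_X(0)=X$ and $\mathrm DR_X(0)=\mathrm{id}$.

Each iteration takes place in one tangent space, in the following coordinates.

**Definition 2.** Fix $L>0$. For $X$ with $0<\rho:=\|F(X)\|\le\rho_0$, let $\nu=\rho/\rho_0$ and let $B$ be the closed unit ball of $T_X\mathcal M$. For $\xi\in B$ set
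$$P(\xi)=R_X(\rho\xi/L),\qquad G(\xi)=\frac{\mathrm DR_X(\rho\xi/L)^{-1}[F(P(\xi))]}{\rho},\qquad f(\xi)=\frac{\mathcal F(P(\xi))}{\rho^2}.$$

One evaluation of $F$ gives both $G(\xi)$ and $f(\xi)$. We have $\|G(0)\|=1$ and $f(0)=1/2$. The chain rule gives
$$\omega(\xi):=\langle\nabla f(\xi),G(\xi)\rangle=\frac{\sigma(P(\xi))}{L\rho^2}. \tag{4}$$

**Assumption 1.** For every $X$ as in Definition 2, $G$ is well defined on $B$ and satisfies there:

- (a) $\|\mathrm DG\|\le1$, and $\|\mathrm D^jG\|\le\nu$ for $2\le j\le p$;
- (b) $\|\nabla f\|\le1$, and $\nabla f$ is $1$-Lipschitz;
- (c) $\|\nabla f-(\mathrm DG)^*G\|\le\nu$.

These conditions persist if $L$ is increased or if $G$ is replaced by $-G$. They imply that $\|G\|\le2$ on $B$ and that $\omega$ is $3$-Lipschitz on $B$. The next lemma shows that, in the usual settings, the assumption only fixes the scale $L$.

**Lemma 1.**

1. If $\mathcal L=\{X:\|F(X)\|\le\rho_0\}$ is compact, then for any retraction Assumption 1 holds for all sufficiently large $L$.
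2. If $\mathcal M=\mathbb R^n$, $R_X(\zeta)=X+\zeta$, and $\|\mathrm D^jF\|\le L_j$ for $1\le j\le p$, then it holds for $L\ge3\max_j(L_j\rho_0^{j-1})^{1/j}$.

*Proof.* In the first case there is $r>0$ such that $\mathrm DR_X(\zeta)$ is invertible for $X\in\mathcal L$ and $\|\zeta\|\le r$. On this compact set, the maps
$$\zeta\mapsto\mathrm DR_X(\zeta)^{-1}[F(R_X(\zeta))],\qquad \zeta\mapsto M(\zeta)=\mathrm DR_X(\zeta)^*\mathrm DR_X(\zeta)$$
have uniformly bounded derivatives up to order $p$. As $L\to\infty$ we therefore have, uniformly in $X$,
$$\|\mathrm DG\|=O(1/L),\qquad \|\mathrm D^jG\|=O(\rho^{j-1}/L^j)=O(\nu/L)\quad(2\le j\le p).$$
Moreover $f(\xi)=\frac12\langle M(\rho\xi/L)G(\xi),G(\xi)\rangle$, and $M(\rho\xi/L)-\mathrm{id}$ is $O(\nu/L)$ together with its first two derivatives in $\xi$. Hence the quantities in (b) are $O(1/L)$, and the quantity in (c) is $O(\nu/L)$.

In the second case $\|\mathrm D^jG\|\le3^{-j}\nu^{j-1}$, $\|G\|\le4/3$ and $\nabla f=(\mathrm DG)^*G$. These give (a)–(c). ∎

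From now on Assumption 1 holds, $0<\delta\le L$, and
$$\kappa=L/\delta,\qquad \mu=1/(8\kappa).$$

## 3 Extrapolated Approach for Tangent Vector Fields on Riemannian Manifolds

Fix a point $X$ and the coordinates of Definition 2. We first explain how breakdown is detected without derivatives. For $\|\xi\|\le1/4$ let
$$\hat\omega(\xi)=\frac{f(\xi+\frac\mu2G(\xi))-f(\xi)}{\mu/2}.$$
By Assumption 1(b), $|\hat\omega-\omega|\le\mu$. We say that $\xi$ *passes the breakdown test* if $|\hat\omega(\xi)|<3\mu$. If it does not pass, then $|\omega(\xi)|\ge2\mu$, and $\omega(\xi)$ has the sign of $\hat\omega(\xi)$. We call $\xi$ a *witness* if $\|\xi\|\le1/4$ and $\omega(\xi)<2\mu$.

**Lemma 2.** If $\xi$ passes the breakdown test, then $P(\xi)$ satisfies (2) and $0<\|F(P(\xi))\|\le2\rho$. If $\omega(0)\ge2\mu$ and a witness is known, then a point passing the test can be found with $C\log(1/\mu)$ evaluations.

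*Proof.* For $\|\xi\|\le1/4$ we have $1/4\le f(\xi)\le3/4$, which gives the bounds on the residual. If $\xi$ passes, then $|\omega(\xi)|<4\mu$, and (4) yields
$$\frac{|\sigma(P(\xi))|}{\|F(P(\xi))\|^2}=\frac{L|\omega(\xi)|}{2f(\xi)}<8\mu L=\delta .$$

A witness $\xi$ that does not pass has $\omega(\xi)\le-2\mu$. Bisect the segment $[0,\xi]$ according to the sign of $\hat\omega$. Until a midpoint passes, the two endpoints satisfy $\omega\ge2\mu$ and $\omega\le-2\mu$, so their distance is at least $4\mu/3$. This allows at most $\log_2(1/\mu)$ halvings. ∎

### 3.1 A Step-Doubling Search with Extrapolation

We approximate the flow of $\dot x=-G(x)$ by Picard iteration. Let $I_t$ denote polynomial interpolation at $p+1$ equally spaced nodes of $[0,t]$. Its norm $\Lambda\ge1$ on continuous functions depends only on $p$. Define
$$\gamma_0(s)=\xi,\qquad\gamma_{i+1}(s)=\xi-\int_0^sI_t[G\circ\gamma_i](s')\,ds',\qquad\Psi_t(\xi)=\gamma_{p+1}(t).$$
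Computing $\Psi_t(\xi)$ takes at most $(p+1)^2$ evaluations.

**Lemma 3.** There is a constant $K\ge8\Lambda$, depending only on $p$, such that for $\|\xi\|\le1/4$ and $0<t\le1/(8\Lambda)$,
$$\|\Psi_t(\xi)-\xi\|\le2\Lambda t, \tag{5}$$
$$\|\Psi_{t/2}(\Psi_{t/2}(\xi))-\Psi_t(\xi)\|\le Kt^{p+1}(\nu+t), \tag{6}$$
$$f(\xi)-f(\Psi_t(\xi))\ge t\,\omega(\xi)-Kt^2. \tag{7}$$

*Proof.* First allow $\|\xi\|\le1/2$. By induction, each $\gamma_i$ stays within $2\Lambda t\le1/4$ of $\xi$, and hence in $B$. This proves (5). The exact solution $x(s)$ with $x(0)=\xi$ also stays in $B$ for $s\le t$.

Put $u=G\circ x$. Differentiating repeatedly with $\dot x=-u$ gives, almost everywhere,
$$u^{(p)}(s)=\big(-\mathrm DG(x(s))\big)^pu(s)+e(s).$$
Each term of $e$ contains a derivative of $G$ of order between $2$ and $p$, so $\|e\|\le C\nu$. The first term differs from its value at $s=0$ by at most $Ct$. By Taylor's formula, $u$ is therefore within $Ct^p(\nu+t)$ of a polynomial of degree at most $p$. Since $I_t$ reproduces such polynomials,
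$$\|u-I_tu\|_\infty\le Ct^p(\nu+t).$$
The errors $d_i=\|\gamma_i-x\|_\infty$ satisfy $d_0\le2t$ and $d_{i+1}\le\Lambda t\,d_i+Ct^{p+1}(\nu+t)$. After $p+1$ iterations,
$$\|\Psi_t(\xi)-x(t)\|\le Ct^{p+1}(\nu+t). \tag{8}$$

Now let $\|\xi\|\le1/4$. Apply (8) to the full step and to each half step. By Gronwall's inequality, the exact flow over time $t/2$ magnifies the first half-step error by at most $e^{t/2}\le2$. This proves (6).

Finally, (8) implies $\|\Psi_t(\xi)-\xi+tG(\xi)\|\le Ct^2$. Together with Assumption 1(b), this proves (7). ∎

Set
$$h=\frac1K\min\Big\{(\mu/\nu^2)^{\frac1{2p+1}},\ \mu^{\frac1{2p+3}}\Big\},\qquad t_j=2^{-j}h,\qquad\theta_j=1-2^{-j-1}. \tag{9}$$
We say that the step $(\xi,j)$ *succeeds* if
$$f(\xi)-f(\Psi_{t_j}(\xi))\ge\theta_j\,\mu\,t_j ,$$
and that it *fails* otherwise. Shorter steps face a stricter test. This creates the gap in merit values that the extrapolation uses.

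> **Algorithm 1** (Step-doubling search)
>
> 1. Set $\xi=0$ and $j=0$. If $(0,0)$ succeeds, return $\xi_+=\Psi_h(0)$.
> 2. While $Kt_j>\mu$:
>    - (a) Compute $a=\Psi_{t_j}(\xi)$, $\xi'=\Psi_{t_{j+1}}(\xi)$ and $b=\Psi_{t_{j+1}}(\xi')$.
>    - (b) If $(\xi,j+1)$ and $(\xi',j+1)$ both succeed, return
>    $$\xi_+=b+\frac{f(a)-f(b)}{2\|b-a\|^2}\,(b-a).$$
>    - (c) If $(\xi,j+1)$ succeeds, set $\xi\leftarrow\xi'$.
>    - (d) Set $j\leftarrow j+1$.
> 3. Return $\xi$ as a witness.

The following lemma is the central estimate. A deeper search costs more, but the decrease it produces grows faster than its cost.

**Lemma 4.** Algorithm 1 uses at most $C\log(1/\mu)$ evaluations. If it reaches Step 3, then $\xi$ is a witness. Otherwise $\xi_+\in B$, and the number $N$ of evaluations used satisfies
$$f(0)-f(\xi_+)\ge c\,\mu h\,N. \tag{10}$$

*Proof.* Since $Kh\le1$, the loop is executed at most $1+\log_2(1/\mu)$ times. By induction and (5), each time the loop condition is checked,
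$$(\xi,j)\text{ fails},\qquad f(\xi)\le f(0),\qquad\|\xi\|\le2\Lambda(h-t_j).$$
In particular, $\xi,\xi',a,b$ have norm at most $2\Lambda h\le1/4$, so Lemma 3 applies throughout.

At Step 3, the failure of $(\xi,j)$ and (7) give $\omega(\xi)<\mu+Kt_j\le2\mu$. Thus $\xi$ is a witness. A return at Step 1 decreases $f$ by at least $\mu h/2$ with at most $C$ evaluations, so (10) holds in that case.

Consider now a return at Step 2(b), with index $j$. Let $E=Kh^p(\nu+h)$. By (9) and $K\ge8$,
$$16E^2h\le64K^2\max\{\nu^2h^{2p+1},h^{2p+3}\}\le64K^{-3}\mu\le\mu. \tag{11}$$
The full step fails and both half steps succeed, so
$$f(a)-f(b)>(\theta_{j+1}-\theta_j)\mu t_j=2^{-j-2}\mu t_j .$$
Hence $d=\|b-a\|$ is positive, and (6) gives $d\le2^{-pj}t_jE$. By (11) and $p\ge2$, the slope $\ell=(f(a)-f(b))/d$ satisfies
$$\ell\ge2^{(p-1)j}\frac{\mu}{4E}\ge2^j\sqrt{\mu h},\qquad d\le hE\le\frac{\sqrt{\mu h}}4\le\frac\ell4 .$$
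Also $\ell\le1$, because $f$ is $1$-Lipschitz. With $v=(b-a)/d$, it follows that $\xi_+=b+\frac\ell2v\in B$.

Assumption 1(b) gives $\langle\nabla f(b),v\rangle\le-\ell+d/2\le-7\ell/8$. Since $f(b)\le f(\xi)\le f(0)$, we conclude that
$$f(\xi_+)\le f(b)-\frac7{16}\ell^2+\frac18\ell^2\le f(0)-4^{j-1}\mu h .$$
As $N\le C(j+1)\le C4^j$, inequality (10) follows. ∎

### 3.2 Small Residuals and the Complete Method

When $\nu$ is of order $\mu$, the field is so close to an affine one that an extragradient step of constant length suffices.

**Lemma 5.** Suppose that $\nu\le\mu/48$. Let $y=-G(0)/8$ and $\xi_+=-G(y)/8$. Then $f(\xi_+)\le f(0)-\mu/8$, or $y$ is a witness.

*Proof.* Write $g=G(0)$, $A=\mathrm DG(0)$, $G_0(\xi)=g+A\xi$ and $f_0=\frac12\|G_0\|^2$. On $B$, Assumption 1 gives successively
$$\|G-G_0\|\le\nu/2,\qquad\|\nabla f-\nabla f_0\|\le4\nu,\qquad|f-f_0|\le4\nu,\qquad|\omega-\langle AG_0,G_0\rangle|\le9\nu .$$
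Let $t=1/8$ and $u=G_0(y)=g-tAg$. Expanding the square and using $\|A\|\le1$, we find
$$\|g-tAu\|^2=1-2t\langle Au,u\rangle+t^2\|A(u-g)\|^2-\|u-g\|^2\le1-2t\langle Au,u\rangle .$$
Therefore $f_0(-tu)\le\frac12-t\omega(y)+9t\nu$. Since $\|\xi_++tu\|\le t\nu/2$,
$$f(\xi_+)\le\frac12-\frac{\omega(y)}8+6\nu\le\frac12-\frac{\omega(y)-\mu}{8}.$$
If $\omega(y)\ge2\mu$, this is the stated decrease. Otherwise $y$ is a witness, because $\|y\|=1/8$. ∎

> **Algorithm 2** (Extrapolated residual method for tangent vector fields)
>
> Given $X_0$, $L$, $\delta$ and $\epsilon$, set $k=0$. While $\|F(X_k)\|>\epsilon$:
>
> 1. Let $P,G,f,\nu$ be given by Definition 2 at $X_k$.
> 2. If $0$ passes the breakdown test, return $X_k$. Otherwise replace $G$ by $\operatorname{sign}(\hat\omega(0))\,G$, and define $\omega,\hat\omega,\Psi_t$ with this new $G$.
> 3. If $\nu>\mu/48$, run Algorithm 1. Otherwise compute $y,\xi_+$ as in Lemma 5, and declare $y$ a witness if $f(\xi_+)>f(0)-\mu/8$.
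> 4. If a witness was produced, find $\xi$ passing the breakdown test as in Lemma 2, and return $P(\xi)$.
> 5. Set $X_{k+1}=P(\xi_+)$ and $k\leftarrow k+1$.
>
> Return $X_k$ when the loop ends.

The sign change in Step 2 changes only the sign in (4), so Lemma 2 is unaffected.

**Remark 1.** The method stores $O(p)$ tangent vectors and uses no derivative of $F$. It does apply the inverse of $\mathrm DR_X$. On the unit sphere, with $R_x(\zeta)=(x+\zeta)/\|x+\zeta\|$, this inverse is
$$\mathrm DR_x(\zeta)^{-1}[u]=\|x+\zeta\|\,\big(u-(x^\top u)(x+\zeta)\big).$$
On the oblique manifold the same formula applies to each column.

## 4 Convergence Analysis

We now add up the costs. The search becomes cheaper as the residual decreases, which is why the leading term does not depend on $\epsilon$.

**Theorem 1.** *Let Assumption 1 hold, let $0<\delta\le L$ and $0<\epsilon<\rho_0$, and put $\kappa=L/\delta$. Algorithm 2 returns a point $X$ such that*
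$$\|F(X)\|\le\epsilon,\qquad\text{or}\qquad|\sigma(X)|<\delta\|F(X)\|^2\ \text{ and }\ \|F(X)\|\le2\rho_0 .$$
*The number of evaluations of $F$ is at most*
$$C\Big(\kappa^{1+\frac1{2p+1}}+\kappa\log\frac{\rho_0}\epsilon\Big), \tag{12}$$
*where $C$ depends only on $p$.*

*Proof.* After Step 2 we have $\omega(0)\ge2\mu$. By Lemmas 2, 4 and 5, each iteration either returns a breakdown point or decreases the residual. Thus $\rho_k=\|F(X_k)\|\le\rho_0$ for all $k$, and Assumption 1 applies at every iterate. An iteration that returns a breakdown point occurs at most once and costs at most $C\log(1/\mu)$ evaluations.

For each other iteration, put $\Delta_k=f(0)-f(\xi_+)\in(0,1/2]$ and $\nu_k=\rho_k/\rho_0$. Then
$$\rho_{k+1}=\sqrt{1-2\Delta_k}\,\rho_k\le e^{-\Delta_k}\rho_k . \tag{13}$$

Consider first the iterations with $\nu_k>\mu/48$. Group them according to the integer $i\ge0$ for which $2^{-i-1}<\nu_k\le2^{-i}$. There are at most $1+\log_2(48/\mu)$ groups. Within one group, (13) shows that the sum of the $\Delta_k$, omitting the last one, is at most $\log2$. The full sum is therefore at most $2$.

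By (9) and (10), an iteration in group $i$ costs at most
$$\frac{C\Delta_k}{\mu}\Big[(4^{-i}/\mu)^{\frac1{2p+1}}+\mu^{-\frac1{2p+3}}\Big]$$
evaluations. Summing within each group and then over $i$ gives at most
$$C\mu^{-1-\frac1{2p+1}}\sum_{i\ge0}4^{-\frac i{2p+1}}+C\mu^{-1-\frac1{2p+3}}\log\frac1\mu\ \le\ C\mu^{-1-\frac1{2p+1}}$$
evaluations.

An iteration with $\nu_k\le\mu/48$ uses a bounded number of evaluations and has $\Delta_k\ge\mu/8$. By (13), there are at most $1+(8/\mu)\log(\rho_0/\epsilon)$ such iterations. Since $\mu=1/(8\kappa)$, the theorem follows. ∎

Under the compactness hypothesis used in [18, Corollary 1], we also obtain convergence of the iterates themselves.

**Corollary 1.** *Suppose that $\mathcal L=\{X:\|F(X)\|\le\rho_0\}$ is compact and that $JF$ is locally Lipschitz. Take $p=2$, any retraction, and $L$ as in Lemma 1.*

1. *With $\epsilon=0$, Algorithm 2 either stops at a zero or a breakdown point, or the whole sequence $\{X_k\}$ converges R-linearly to a zero of $F$.*
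2. *As $\epsilon\to0$, a point with $\|F\|\le\epsilon$ or $|\sigma|\le\epsilon\|F\|$ can be found with $O(\epsilon^{-6/5})$ evaluations.*

*Proof.* Since $\nu_k\le1$, the step $h$ in (9) is bounded below. So is $\Delta_k$, by Lemmas 4 and 5. Hence $\rho_k$ decays geometrically. Smoothness of $R$ and compactness give $\operatorname{dist}(X_k,X_{k+1})=O(\rho_k)$. The sequence therefore converges R-linearly in $\mathcal L$, and its limit is a zero.

For the second claim, apply Theorem 1 with $\delta=\epsilon/(2\rho_0)$. ∎

**Remark 2.** The spectral step of [18] can be kept as a first attempt in each iteration, and accepted when it multiplies $\mathcal F$ by at most $1-\mu$. The attempt has bounded cost, and an accepted one has $\Delta_k\ge\mu/2$. Hence (12) remains valid.

**Remark 3.** If $\sigma$ can be evaluated, as in [18], then $L$ need not be known. Run Algorithm 2 from $X_0$ with the trial values $\delta,2\delta,4\delta,\dots$ in place of $L$. Abandon a run if it exceeds its budget (12), meets a singular $\mathrm DR_X$, or returns a point that violates the conclusion of Theorem 1. Any trial value at least $L$ succeeds. The budgets grow geometrically, so their sum is again of order (12).

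## 5 Worst-Case Examples

In this section $\mathcal M=\mathbb R^n$ and $R_X(\zeta)=X+\zeta$. All the fields are smooth and satisfy Assumption 1. They also satisfy
$$\sigma(X)\ge\delta\|F(X)\|^2\quad\text{for all }X, \tag{14}$$
so they have no breakdown points. Replacing $F(X)$ by $aF(bX)$, with $a,b>0$, multiplies $\rho_0$ by $a$ and both $L$ and $\delta$ by $ab$. Thus only $\kappa$ and $\epsilon/\rho_0$ matter.

### 5.1 A rotation field in the plane

Let $\kappa>3$ and $F(x)=Ax$, where $A$ is $L/3$ times the rotation by the angle $\arccos(3/\kappa)$. Lemma 1 applies, and (14) holds with equality. For every real $t$,
$$\|F(x-tF(x))\|^2=(1-2t\delta+t^2L^2/9)\|F(x)\|^2\ge(1-9/\kappa^2)\|F(x)\|^2 .$$
Any method that moves only along $\pm F$ therefore needs at least $2(\kappa^2/9-1)\log(\rho_0/\epsilon)$ steps. This includes SANE, DF-SANE and RSANE, whatever their step sizes and line searches.

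### 5.2 A field that tracks a hidden curve

We now allow arbitrary methods, started at $X_0=0$. An *oracle call* specifies a point $x$ and a direction $x'$, and receives $F(x)$ and $\mathrm DF(x)[x']$. In particular, $\sigma(x)$ can be obtained from two calls. We count the output of a method as its last call.

We use a standard consequence of the invariance of Haar measure. Let $Q$ be a uniformly random orthogonal matrix. Suppose that finitely many products $Qa$ or $Q^\top a$ are revealed, each $a$ being determined by the earlier answers. Conditionally on the answers, $Q$ is uniform among the orthogonal matrices consistent with them. Thus, if these answers specify $Q^\top$ on a subspace $S$, and a unit vector $v\perp S$ is chosen next, then $Q^\top v$ is uniform on the unit sphere of $(Q^\top S)^\perp$. The same holds with $Q$ in place of $Q^\top$.

**Lemma 6.** For all sufficiently large $\kappa$ there is an integer $m\ge c\kappa^{1+1/(2p+1)}$ with the following property. For all large $n$ there is a random field on $\mathbb R\times\mathbb R^n$, satisfying Assumption 1 and (14) with $L/\delta=\kappa$, on which any deterministic method making at most $m/2$ calls sees only points with $\|F\|>\rho_0/8$, with probability at least $3/4$.

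*Proof.* **The field.** Let $m\ge2$ be an integer, to be fixed below, and set
$$\tau=m^{-1/(2p+2)},\qquad\lambda=\tau^{2p+1}=\frac1{m\tau}.$$
Let $e_0,\dots,e_{m-1}$ be orthonormal vectors of $\mathbb R^n$. Fix a smooth function $\phi\ge0$ with compact support in $(0,1)$ and integral $1$. Define
$$v(s)=\tau^p\phi(s/\tau-i)\,e_{i\bmod m}\quad\text{for }s\in[i\tau,(i+1)\tau),\ i\in\mathbb Z,$$
$$w(s)=\int_{-\infty}^se^{-\lambda(s-t)}v(t)\,dt .$$
Then $w'=v-\lambda w$. Each of the $m$ coordinates of $v$ has integral $\tau^{p+1}=m^{-1/2}$ over any interval of length $1/\lambda$. Splitting the integral for $w$ into such intervals shows that $\sqrt m\,w_i(s)$ lies between $\sum_{k\ge1}e^{-k}$ and $\sum_{k\ge0}e^{-k}$. Hence
$$\frac1{2\sqrt m}\le w_i(s)\le\frac2{\sqrt m}\qquad(0\le i<m). \tag{15}$$
In particular $\|w\|\le2$, and the derivatives of $v$ and $w$ of orders $0,\dots,p$ are bounded by $C$.

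Let $Q$ be a uniformly random orthogonal matrix of order $n$. For $x=(s,y)\in\mathbb R\times\mathbb R^n$, put
$$z=y-Qw(s),\qquad r=\|z\|.$$
Fix smooth functions $\chi,\beta$ of $r$ with values in $[0,1]$, such that:

- $\chi=1$ for $r\le1/10$ and $\chi=0$ for $r\ge1/5$;
- $\beta=0$ for $r\le4$ and $\beta=1$ for $r\ge5$.

With $\alpha=1-\beta-\chi$, define
$$H(x)=\big(\alpha,\ \alpha(Qv(s)-\lambda y)-\beta y-\chi z\big),\qquad F(x)=-r\frac{H(x)}{\|H(x)\|},$$
and set $F=0$ where $r=0$.

**Smoothness.** For $r\le1/10$ we have $F=(0,z)$. For $r\ge5$ we have $F=(0,ry/\|y\|)$, with $\|y\|\ge3$ and $r\le2\|y\|$. In both regions the derivatives of $F$ of orders $1,\dots,p$ are bounded by $C$.

For $1/10\le r\le5$ we have $\|y\|\le7$, so $H$ and its derivatives up to order $p$ are bounded by $C$. The supports of $\beta$ and $\chi$ are disjoint, and $\|y\|\ge2$ where $\beta>0$. Therefore, in this region,
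$$\|H\|\ge\max\{\alpha,\ (1-\alpha)/10-C\alpha\}\ge c .$$

It follows that $F$ is smooth, that $\|F\|=r$, and that $\|\mathrm D^jF\|\le C$ for $1\le j\le p$, independently of $m$, $n$ and $Q$. The same three cases give $\|H\|\le Cr$ everywhere. By (15), $\rho_0=\|w(0)\|\in[1/2,2]$. Lemma 1 now provides a value of $L$ that depends only on $p$.

**Absence of breakdown.** The identity $w'=v-\lambda w$ gives
$$\mathrm Dz[H]=-\alpha\lambda z-\beta y-\chi z.$$
Where $\beta>0$ we have $\langle z,y\rangle\ge r^2-2r\ge r^2/2$. Hence, for $r>0$,
$$\sigma=\langle z,\mathrm Dz[F]\rangle\ge\frac{r^3}{\|H\|}\Big(\alpha\lambda+\frac\beta2+\chi\Big)\ge c_0\lambda\|F\|^2,$$
where $c_0>0$ depends only on $p$. Choose the largest $m$ for which
$$c_0\lambda=c_0m^{-(2p+1)/(2p+2)}\ge L/\kappa.$$
Then (14) holds with $\delta=L/\kappa$, and $m\ge c\kappa^{1+1/(2p+1)}$ for large $\kappa$.

**Information.** Consider a method that makes $N\le m/2$ calls. At a call with point $(s,y)$ and direction $(s',y')$, reveal in turn
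$$Q^\top y,\qquad Q^\top y',\qquad Qe_i\quad\text{with } i=\lfloor s/\tau\rfloor\bmod m.$$
These data determine $r=\|Q^\top y-w(s)\|$ and, if $r>0$, its derivative in the given direction. They also determine $Qv(s)$ and $Qv'(s)$. If $r>1/5$, then $\chi$ vanishes near the point, so the data determine the answer of the oracle. Stop the process if a call has $r\le1/5$.

At the end of the process, let $I$ be the set of revealed indices. Let $S$ be the span of all the vectors $y$ and $y'$ used and of the $Qe_i$ with $i\in I$. Build an orthonormal basis of $S$ by the Gram–Schmidt process, in the order in which the vectors appeared. Write $\Pi$ for orthogonal projections, and put $U=\operatorname{span}\{Qe_0,\dots,Qe_{m-1}\}$.

Let $Z$ be the sum of $\|\Pi_Uu\|^2$ over those basis vectors $u$ that arose from some $y$ or $y'$. For each such $u$, the vector $Q^\top u$ is conditionally uniform on the unit sphere of a subspace of dimension at least $n-3N$. Hence
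$$\mathbb EZ\le\frac{2Nm}{n-3N}.$$
For large $n$, Markov's inequality gives $Z<1/2$ with probability at least $3/4$.

There are at most $|I|$ other basis vectors, so
$$\sum_{i=0}^{m-1}\|\Pi_SQe_i\|^2=\operatorname{tr}(\Pi_S\Pi_U)\le|I|+Z .$$
Each $i\in I$ contributes exactly $1$ to the left side. Thus $\sum_{i\notin I}\|\Pi_SQe_i\|^2\le Z$.

For any $s$, let $W=\sum_{i\notin I}w_i(s)Qe_i$. The Cauchy–Schwarz inequality gives $\|\Pi_SW\|^2\le Z\|W\|^2$. By (15) and $|I|\le m/2$, we have $\|W\|^2\ge1/8$. On the event $Z<1/2$, every $y\in S$ therefore satisfies
$$\|y-Qw(s)\|^2\ge\operatorname{dist}(W,S)^2\ge(1-Z)\|W\|^2>\frac1{16}.$$
On this event the process was never stopped, and every call had $\|F\|=r>1/4\ge\rho_0/8$. ∎

### 5.3 A linear field and the optimality theorem

Lower bounds of order $\kappa\log(1/\epsilon)$ for linear equations are known; see [17] and, for randomized methods, [8]. We include a short proof of the version needed here.

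**Lemma 7.** Let $\kappa\ge12$, $q=1-6/\kappa$ and $N\ge1$. Let $F(x)=x-qQx-b$ on $\mathbb R^n$, where $b$ is a fixed unit vector and $Q$ is a uniformly random orthogonal matrix. Then Assumption 1 and (14) hold with $\rho_0=1$, $L=6$ and $\delta=6/\kappa$. For all large $n$, any deterministic method making $N$ calls sees only points with $\|F\|>q^{2N}/(32N)$, with probability at least $3/4$.

*Proof.* The first assertion follows from $\|\mathrm DF\|\le2$ and $\langle\mathrm DF[u],u\rangle\ge(1-q)\|u\|^2$.

Put $M=2N$. Orthonormalize the points and directions of the calls in order of appearance, adding vectors at the end if necessary. This gives a matrix $V=[v_1,\dots,v_M]$ in which $v_i$ is determined by $Qv_1,\dots,Qv_{i-1}$. Let $T=V^\top QV$ and $a=V^\top Q^\top b$.

The entries $\langle v_j,Qv_i\rangle$ with $j\le i$, and all entries of $a$, have second moment at most $1/(n-M)$. Thus the distance from $T$ to the strictly lower triangular matrices tends to zero in probability as $n\to\infty$, uniformly over methods. Such matrices have vanishing $M$th power, and $\|T\|\le1$. For large $n$ we therefore have, with probability at least $3/4$,
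$$\|T^M\|\le q^M/2,\qquad\|a\|<q^M/(16M).$$
On this event, the factorization
$$q^M\mathrm{Id}-T^M=(q\,\mathrm{Id}-T)\sum_{k<M}q^{M-1-k}T^k$$
gives $\|(q\,\mathrm{Id}-T)^{-1}\|\le2Mq^{-M}$.

For $x=Vu$ we have $V^\top Q^\top F(x)=(T^\top-q\,\mathrm{Id})u-a$. It follows that
$$\|x\|\le2Mq^{-M}\big(\|F(x)\|+\|a\|\big).$$
If $\|F(x)\|>1/2$, there is nothing to prove. Otherwise $\|x\|\ge1/4$, because $\|F(x)\|\ge1-2\|x\|$. Then $\|F(x)\|\ge q^M/(8M)-\|a\|>q^M/(16M)$. ∎

**Theorem 2.** *For each $p\ge2$ there are constants $c,\kappa_0>0$ with the following property. Let $\kappa=L/\delta\ge\kappa_0$ and $0<\epsilon\le\rho_0/8$. Consider a possibly randomized method that makes at most $N$ oracle calls. Suppose that it finds a point with $\|F\|\le\epsilon$, with probability at least $1/2$, for every $n$ and every smooth field on $\mathbb R^n$ that satisfies $\|F(0)\|=\rho_0$, Assumption 1 and (14). Then*
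$$N\ge c\Big(\kappa^{1+\frac1{2p+1}}+\kappa\log\frac{\rho_0}\epsilon\Big).$$

*Proof.* The dimensions required in Lemmas 6 and 7 do not depend on the method. By conditioning on the random seed, both lemmas therefore apply to randomized methods.

Lemma 6 gives $N\ge c\kappa^{1+1/(2p+1)}$, and in particular $\kappa\log(32\kappa)\le CN$. Lemma 7 gives $q^{2N}/(32N)<\epsilon/\rho_0$. Using $\log(1/q)\le12/\kappa$ and $\log(N/\kappa)\le N/\kappa$, we obtain
$$\kappa\log\frac{\rho_0}\epsilon\le25N+\kappa\log(32\kappa)\le CN .$$
Adding the two estimates completes the proof. ∎

## 6 Concluding Remarks

Theorems 1 and 2 establish the complexity (3) for the alternative in the convergence theorem of Oviedo and Lara. For a Lipschitz Jacobian the optimal exponent of $\kappa$ is $6/5$. It lies strictly below the exponent $2$ required by steps along $\pm F$, and strictly above the exponent $1$ of strongly monotone equations.

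Compared with [18], we require a locally Lipschitz Jacobian rather than a continuous one, and we use the inverse of the differentiated retraction. Breakdown remains a possible outcome, since the hypotheses do not guarantee that a zero exists. The results are worst-case bounds in exact arithmetic, and the method has not been tested numerically. The lower bound does not cover methods that can apply the adjoint of the Jacobian, and we leave their optimal complexity open.
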